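# OPTIMAL REINSURANCE UNDER DISTORTION RISK MEASURES: A REARRANGEMENT APPROACH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chi and Tan (2011) found that, under the expected value premium, the optimal reinsurance treaty depends on the admissible class for value at risk (VaR), but not for conditional value at risk (CVaR). We extend both findings to a risk measure and a premium generated by distortion functions $g$ and $h$ that are left-continuous and continuous at zero.

(i) Let $g$ be arbitrary, let $h$ be concave, and let the loss have a finite premium. An optimal treaty exists among those with increasing retained loss, and we give an exact dual formula for its value. If the loss distribution is continuous on $(0,\infty)$, this treaty is optimal among all measurable treaties.

(ii) In the same setting, an explicit treaty is within a factor $3/2$ of the optimum, and this constant is sharp. The treaty is exactly optimal under expected value and CVaR premiums.

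(iii) Without any concavity assumption, requiring both the ceded and the retained loss to be increasing is costless for every loss if and only if $\max(g,h)$ dominates the function obtained by sorting the slopes of $\min(g,h)$ in decreasing order.

## KEYWORDS

Distortion risk measure; Wang's premium principle; Truncated stop-loss reinsurance; Comonotonicity; Decreasing rearrangement; Optimal reinsurance.

## 1. INTRODUCTION

An optimal reinsurance model has three ingredients: a risk measure, a premium principle and a class of admissible treaties. The last is often chosen to exclude moral hazard or to make the model tractable. It is therefore useful to know when this choice affects the answer.

Let $X\ge 0$ be the insurer's loss. A treaty cedes $f(X)$ and retains $R_f(X)=X-f(X)$, where $0\le f(x)\le x$. Under the expected value premium, Chi and Tan (2011) show that VaR is minimized by a stop-loss treaty among increasing convex $f$, by a limited stop-loss treaty when both $f$ and $R_f$ are increasing, and by a truncated stop-loss treaty when only $R_f$ is increasing and left-continuous. For CVaR, a stop-loss treaty is optimal in every class. Here and below, monotonicity is meant in the weak sense.

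The model in which both $f$ and $R_f$ are increasing has since been solved for a risk measure $\rho_g$ and a premium $\rho_h$ generated by general distortions; see Cui et al. (2013), Assa (2015), Zhuang et al. (2016) and Cheung and Lo (2017). Its value is $\rho_{g\wedge h}(X)$. Less is known about the larger classes.

- For concave $g$ and $h$, enlarging the class does not lower the value. This follows from the comonotonic improvement theorem of Landsberger and Meilijson (1994); see also Jouini et al. (2008).
- Ghossoub et al. (2024, Theorem 2) show that concavity of $g\wedge h$ suffices for this conclusion, and that it is necessary when the parties use the same distortion. Ghossoub et al. (2025, Theorem 3) add the case of a convex distortion whose dual lies below the other distortion.
- Embrechts et al. (2018) and Liu et al. (2022) solve risk sharing problems for quantile-based and tail risk measures. Ghossoub et al. (2026, Theorem 3) treat VaR against an arbitrary distortion with nonnegative shares.
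- Bernard et al. (2015) use a quantile formulation to treat rank-dependent utility with an inverse-S-shaped distortion under the expected value premium.

The closest work is Ghossoub et al. (2025). For nonnegative shares, they find explicit optima for piecewise linear distortions and for Bernoulli-type losses. They also use $\rho_{g\square h}(X)$ as a benchmark, where $g\square h$ is the infimal convolution of the two functions, and ask when it is the optimal value.

This paper makes three contributions. Each involves the function $k^\#$ obtained by sorting the slopes of a distortion $k$ in decreasing order.

First, we determine the optimal value for every $g$ and every concave $h$. For a continuously distributed loss with finite premium, Theorem 3.1 reads
$$\min_{0\le f(x)\le x}\{\rho_g(R_f(X))+\rho_h(f(X))\}=\max\{\rho_k(X):k\le g,\ k^\#\le h\}.$$
For increasing retained losses the theorem also allows atoms. It follows that, for such continuous losses, the benchmark $\rho_{g\square h}(X)$ is exact if and only if $(g\square h)^\#\le h$.

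Second, for concave $h$ we construct an explicit generalization of the truncated stop-loss treaty. Among treaties with increasing retained loss, it is within the sharp factor $3/2$ of the optimum. It is optimal in that class for every $g$ under expected value and CVaR premiums (Theorem 3.2).

Third, we locate the boundary between the behaviour of VaR and that of CVaR. For arbitrary distortions $g$ and $h$, the monotonicity constraints are costless for every loss if and only if
$$(g\wedge h)^\#\le g\vee h$$
(Theorem 4.1). This condition can hold when none of $g$, $h$ and $g\wedge h$ is concave or convex. It also yields a description of all pairs $(g,h)$ for which stop-loss reinsurance is always optimal.

Section 2 sets up the models. Section 3 studies the optimal treaties over the larger classes, Section 4 characterizes robustness, and Section 5 concludes.

## 2. DISTORTION RISK MEASURE BASED OPTIMAL REINSURANCE MODELS

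**Definition 2.1.** *A distortion is an increasing left-continuous function $k:[0,1]\to[0,\infty)$ with $k(0)=k(0+)=0$. For a random variable $Z\ge0$, set*
$$\rho_k(Z)=\int_0^\infty k(\mathbb P(Z>t))\,dt\in[0,\infty].\tag{2.1}$$

The distortions $\mathbb I(p>\alpha)$ and $\min(p/\alpha,1)$ generate $VaR_\alpha$ and $CVaR_\alpha$. The distortion $(1+\theta)p$ generates the expected value premium, and concave distortions generate Wang's premiums with a loading.

Every distortion is lower semicontinuous. The functional $\rho_k$ is monotone and positively homogeneous. It satisfies $\rho_k(Z+c)=\rho_k(Z)+ck(1)$ for $c\ge0$, and $\rho_k(Z\wedge N)\uparrow\rho_k(Z)$ as $N\to\infty$.

Write $q_Z(u)=VaR_u(Z)=\inf\{t\ge0:\mathbb P(Z>t)\le u\}$. For $t\ge0$, we have $t<q_Z(u)$ if and only if $u<\mathbb P(Z>t)$. Hence, by Tonelli's theorem,
$$\rho_k(Z)=\int_{[0,1)}q_Z\,d\mu_k,\qquad\text{where }\mu_k([0,p))=k(p).\tag{2.2}$$

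Fix distortions $g$ and $h$, and put $m=g\wedge h$. For a loss $X\ge0$ with survival function $S$, the objective is
$$J(f)=\rho_g(R_f(X))+\rho_h(f(X)).$$
When $g(1)=1$, this is the risk measure $\rho_g$ of the retained loss plus the premium. The proofs do not use this normalization.

**Definition 2.2.** *Let $\mathcal C^4$ be the set of Borel functions $f$ on $[0,\infty)$ with $0\le f(x)\le x$, and let*
$$\begin{aligned}
\mathcal C^3&=\{f\in\mathcal C^4:R_f\text{ is increasing}\},\\
\mathcal C^2&=\{f\in\mathcal C^3:f\text{ is increasing}\},\\
\mathcal C^1&=\{f\in\mathcal C^2:f\text{ is convex}\}.
\end{aligned}$$
*Write $V_j(X)=\inf_{f\in\mathcal C^j}J(f)$.*

We do not require $R_f$ to be left-continuous, so $\mathcal C^3$ is the class called $\mathcal C^{3'}$ by Chi and Tan (2011). The distinction is immaterial when $S$ is continuous on $(0,\infty)$.

We recall the known solution over $\mathcal C^2$ (Assa, 2015). Its members are the functions $f(x)=\int_0^x\eta(t)\,dt$ with $0\le\eta\le1$, and (2.2) gives
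$$J(f)=\int_0^\infty\big[(1-\eta(t))g(S(t))+\eta(t)h(S(t))\big]dt.\tag{2.3}$$
Consequently
$$V_2(X)=\rho_m(X),\tag{2.4}$$
and the minimum is attained by $\eta(t)=\mathbb I(h(S(t))<g(S(t)))$.

**Definition 2.3.** *A comb is a finite family of intervals $[a_i,b_i)$ with $0\le a_1<b_1\le a_2<\dots<b_n\le1$. Its length is $L=\sum_i(b_i-a_i)$. For a distortion $k$, let $k^\#(0)=0$ and*
$$k^\#(p)=\sup\Big\{\sum_i\big(k(b_i)-k(a_i)\big):\text{combs of length at most }p\Big\},\qquad 0<p\le1.$$

By definition, $k^\#(0+)=0$ exactly when $k$ is absolutely continuous. Suppose this holds, and write $|A|$ for Lebesgue measure. Approximating Borel sets by finite unions of intervals gives $k^\#(p)=\sup_{|A|\le p}\int_Ak'$. The supremum is attained on a set where $k'$ is largest. Thus, with
$$k_c(p)=|\{u\le p:k'(u)>c\}|,\qquad \lambda(c)=k_c(1),$$
we have
$$k=\int_0^\infty k_c\,dc,\qquad k^\#=\int_0^\infty k_c^\#\,dc,\qquad k_c^\#(p)=p\wedge\lambda(c).\tag{2.5}$$
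In particular, $k^\#$ is continuous and concave, and $k\le k^\#$ with equality at $0$ and $1$.

The next lemma is a form of the rearrangement inequality of Lorentz and Shimogaki (1968). The proof uses the device of Li and Mathias (1999) for Lidskii's inequality.

**Lemma 2.1.** *If $k$ is an absolutely continuous distortion and $R,Y\ge0$ are random variables, then*
$$\rho_k(R+Y)\le\rho_k(R)+\rho_{k^\#}(Y).$$

**Proof.** By truncation, we may assume that $R$ and $Y$ are bounded. By (2.2) and (2.5), it suffices to show that, for every Borel set $A\subset(0,1)$,
$$\int_A(q_{R+Y}-q_R)\le\int_0^{|A|}q_Y.$$
Let $y=q_Y(|A|)$ and $Z=R+(Y-y)_+$. Then $q_{R+Y}\le y+q_Z$ and $q_Z\ge q_R$. The left side is therefore at most
$$y|A|+\int_0^1(q_Z-q_R)=y|A|+\mathbb E[(Y-y)_+]=\int_0^{|A|}q_Y.\qquad\square$$

## 3. OPTIMAL REINSURANCE UNDER A GENERAL DISTORTION RISK MEASURE

The objective depends only on the distribution of $X$. We therefore work on $(0,1)$ with Lebesgue measure, put $U(u)=u$, and take
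$$X=q_X(U)=\int_0^\infty\mathbb I(U<S(t))\,dt.$$
Let
$$\mathcal S=\{\mathbb P(X>x),\ \mathbb P(X\ge x):x\in\mathbb R\}\cup\{0\}.$$
This compact set is the closure of the range of $S$. It contains $[0,S(0)]$ when $S$ is continuous on $(0,\infty)$.

### 3.1. Treaties with $\mathcal C^3$ constraint

In this subsection $g$ and $h$ are arbitrary distortions. A *profile* is a Borel function $\pi:[0,\infty)\to\mathcal S$ with $\pi\le S$. It defines a treaty by
$$R^\pi(x)=|\{t\ge0:\pi(t)>S(x)\}|,\qquad f^\pi(x)=x-R^\pi(x).$$

**Lemma 3.1.** *For every profile $\pi$, we have $f^\pi\in\mathcal C^3$ and, almost surely,*
$$R^\pi(X)=\int_0^\infty\mathbb I(U<\pi(t))\,dt,\qquad f^\pi(X)=\int_0^\infty\mathbb I(\pi(t)\le U<S(t))\,dt.\tag{3.1}$$
*Moreover, $\rho_k(R^\pi(X))=\int_0^\infty k(\pi(t))\,dt$ for every distortion $k$. Conversely, if $f\in\mathcal C^3$, then $\pi_f(t)=\mathbb P(R_f(X)>t)$ is a profile and $f(X)=f^{\pi_f}(X)$ almost surely.*

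**Proof.** The function $R^\pi$ is increasing. Also $R^\pi(x)\le x$, because $\pi(t)>S(x)$ forces $t<x$.

We have $S(X)\le U\le S(X-)$, and no point of $\mathcal S$ lies strictly between $S(x)$ and $S(x-)$. Hence, outside countably many values of $U$, the conditions $S(X)<p$ and $U<p$ are equivalent for all $p\in\mathcal S$. This gives (3.1).

The first integral in (3.1) is a decreasing right-continuous function of $U$, so it is the quantile function of $R^\pi(X)$. Integrating against $\mu_k$ gives the formula for $\rho_k$.

If $f\in\mathcal C^3$, each set $\{x:R_f(x)>t\}$ is a half-line or empty. Thus $\pi_f(t)\in\mathcal S$, and clearly $\pi_f\le S$. As a decreasing function of $U$, the variable $R_f(X)$ agrees almost everywhere with its quantile function $\int_0^\infty\mathbb I(U<\pi_f(t))\,dt$. $\square$

The next result reduces lower bounds over $\mathcal C^3$ to inequalities between finitely many values of the distortions.

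**Proposition 3.1.** *For a distortion $k$, the following are equivalent.*

*(a) $\rho_k(X)\le V_3(X)$ for every loss $X$.*

*(b) $\rho_k(X)\le V_3(X)$ for every bounded loss with a continuous distribution function.*

*(c) For every comb, with length $L$,*
$$\sum_ik(b_i)\le\sum_ig(a_i)+h(L).\tag{3.2}$$

**Proof.** Clearly (a) implies (b).

*(b) implies (c).* Given a comb and $\varepsilon>0$, define on $[0,1]$
$$q(u)=\varepsilon(1-u)+\sum_i\mathbb I(u<b_i),\qquad G(u)=\varepsilon(1-u)+\sum_i\mathbb I(u<a_i).\tag{3.3}$$
The loss $X=q(U)$ is bounded and has quantile function $q$. Since $q$ is strictly decreasing, $S$ is continuous and $S(X)=U$.

The function $R_f(x)=G(S(x))$ is increasing, and $R_f(x)\le q(S(x))\le x$. The ceded loss is the indicator of $\{U\in\bigcup_i[a_i,b_i)\}$. Hence
$$V_3(X)\le\sum_ig(a_i)+h(L)+\varepsilon g(1).\tag{3.4}$$
Since $\rho_k(X)\ge\sum_ik(b_i)$, letting $\varepsilon\downarrow0$ proves (3.2).

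*(c) implies (a).* Applying (3.2) to one interval $[a,b)$ and letting $a\uparrow b$ gives $k\le g$. For $f\in\mathcal C^3$ and an integer $N\ge1$, put
$$X_N=\lfloor N(X\wedge N)\rfloor,\qquad R_N=\lfloor N(R_f(X)\wedge N)\rfloor,\qquad Y_N=X_N-R_N.$$
These are integer-valued step functions of $u$. The first two are decreasing, and $0\le Y_N\le Nf(X)+1$. Take their right-continuous versions on $[0,1)$ and give them the value $0$ at $u=1$. For $u\in(0,1]$, let $\Delta_X(u)\ge0$ and $\Delta_R(u)\ge0$ be the downward jumps of $X_N$ and $R_N$.

For each integer $j\ge0$, the maximal intervals of $\{Y_N>j\}$ form a comb, unless this set is empty. Let $\ell(u)$ and $r(u)$ count the $j$ for which $u$ is a left or a right endpoint, respectively. Then
$$\ell=(\Delta_R-\Delta_X)_+\le\Delta_R,\qquad \Delta_X=\Delta_R-\ell+r.$$
Sum (3.2) over $j$. Left endpoints at $0$ contribute nothing, so
$$\sum_ur(u)k(u)\le\sum_u\ell(u)g(u)+\rho_h(Y_N).$$
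Using $k\le g$, we obtain
$$\begin{aligned}
\rho_k(X_N)&=\sum_u(\Delta_R(u)-\ell(u))k(u)+\sum_ur(u)k(u)\\
&\le\sum_u\Delta_R(u)g(u)+\rho_h(Y_N)=\rho_g(R_N)+\rho_h(Y_N).
\end{aligned}$$
Dividing by $N$ gives $\rho_k(X\wedge N)\le J(f)+(k(1)+h(1))/N$. Now let $N\to\infty$. $\square$

### 3.2. The minimal risk under a concave premium

For the rest of Section 3, assume that **$h$ is concave and $\rho_h(X)<\infty$**. The distortion $g$ remains arbitrary. Let
$$\Phi=\Big\{\varphi\in L^1(0,1):\varphi\ge0,\ \int_A\varphi\le h(|A|)\text{ for all Borel }A\Big\}.$$
We use the standard representation
$$\rho_h(Y)=\max_{\varphi\in\Phi}\mathbb E[Y\varphi],\qquad Y\ge0.\tag{3.5}$$
Integrating over the level sets of $Y$ gives $\mathbb E[Y\varphi]\le\rho_h(Y)$. Equality holds for $\varphi=h'(U_Y)$, where $U_Y$ is uniform and $Y=q_Y(U_Y)$.

**Lemma 3.2.** *Let $w(p,s)$ be either $h((s-p)_+)$, or $\int_{p\wedge s}^s\varphi$ for some $\varphi\in\Phi$. Define*
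$$k_w(s)=\min_{p\in\mathcal S}\{g(p)+w(p,s)\},\qquad0\le s\le1,$$
*and let $p_w(s)$ be the smallest minimizer. Then $k_w$ is a continuous distortion, $k_w\le g$ on $\mathcal S$, and*
$$0\le k_w(b)-k_w(a)\le w(a,b)\qquad(a\le b).\tag{3.6}$$
*Moreover, $t\mapsto p_w(S(t))$ is a profile.*

**Proof.** By lower semicontinuity, the minimizers form a nonempty compact set. For each $p$ and $a\le b$, we have $0\le w(p,b)-w(p,a)\le w(a,b)$. In the first case this uses the subadditivity of $h$. Taking minima gives (3.6), and hence continuity. Clearly $k_w(0)=0$.

If $s\in\mathcal S$, the choice $p=s$ costs $g(s)$, and no $p>s$ costs less. Thus $k_w(s)\le g(s)$ and $p_w(s)\le s$.

Finally, if $s_n\to s$ and $p_w(s_n)\to p$, then $p$ is a minimizer at $s$. So $p_w$ is lower semicontinuous, and therefore Borel. $\square$

Define
$$\mathcal K_X=\{k:k\text{ is a distortion},\ k\le g\text{ on }\mathcal S,\ k^\#\le h\text{ on }[0,1]\}.$$
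Every $k\in\mathcal K_X$ is absolutely continuous, with $k'\in\Phi$.

**Theorem 3.1.** *Let $g$ be any distortion, let $h$ be concave, and let $\rho_h(X)<\infty$. Then*
$$V_3(X)=\min_{f\in\mathcal C^3}J(f)=\max_{k\in\mathcal K_X}\rho_k(X),\tag{3.7}$$
*and both extrema are attained. Given a maximizer $k$, a treaty $f\in\mathcal C^3$ is optimal over $\mathcal C^3$ if and only if*
$$g(\pi_f(t))=k(\pi_f(t))\ \text{ for almost every }t,\qquad \rho_h(f(X))=\mathbb E[f(X)k'(U)].\tag{3.8}$$
*If $S$ is continuous on $(0,\infty)$, then also $V_4(X)=V_3(X)$.*

**Proof.** *Step 1: the lower bound.* Let $f\in\mathcal C^3$ and $k\in\mathcal K_X$. Both $X$ and $R_f(X)$ are decreasing in $U$, so (2.2) gives
$$\rho_k(X)=\rho_k(R_f(X))+\mathbb E[f(X)k'(U)].$$
These terms are finite because $k\le h$. Therefore
$$J(f)-\rho_k(X)=\int_0^\infty(g-k)(\pi_f(t))\,dt+\big(\rho_h(f(X))-\mathbb E[f(X)k'(U)]\big).$$
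The integrand is nonnegative because $\pi_f(t)\in\mathcal S$, and the last term is nonnegative by (3.5). Thus $J(f)\ge\rho_k(X)$, with equality exactly under (3.8).

*Step 2: attainment of the maximum and equality of the values.* We use the minimax theorem of Fan (1953) in the following form. Let $\Lambda$ be a real function on the product of a convex set $D$ and a compact convex set $\Phi$. If $\Lambda$ is convex in the first variable, and concave and upper semicontinuous in the second, then $\inf_D\max_\Phi\Lambda=\max_\Phi\inf_D\Lambda$.

Take $D=\{f\in\mathcal C^3:\rho_g(R_f(X))<\infty\}$, which contains $f(x)=x$, and
$$\Lambda(f,\varphi)=\rho_g(R_f(X))+\mathbb E[f(X)\varphi].$$
On $\mathcal C^3$, the quantile function of $R_f(X)$ is affine in $f$. By (2.2), $D$ is convex and $\Lambda$ is affine in each variable.

The set $\Phi$ is convex, closed, bounded and uniformly integrable, since $h(0+)=0$. It is thus weakly compact in $L^1$. For $\varphi\in\Phi$,
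$$0\le\mathbb E[f(X)\varphi]-\mathbb E[(f(X)\wedge N)\varphi]\le\int_N^\infty h(S(t))\,dt\longrightarrow0.$$
So $\Lambda(f,\cdot)$ is a uniform limit of weakly continuous functions on $\Phi$, and is weakly continuous.

The minimax theorem and (3.5) give $\varphi\in\Phi$ with $V_3(X)=\inf_D\Lambda(\cdot,\varphi)$. Apply Lemma 3.2 to this $\varphi$, and put $\pi=p_w\circ S$. By that lemma, $k_w\in\mathcal K_X$. By Lemma 3.1,
$$\Lambda(f^\pi,\varphi)=\int_0^\infty\Big[g(\pi(t))+\int_{\pi(t)}^{S(t)}\varphi\Big]dt=\rho_{k_w}(X)<\infty.$$
Hence $V_3(X)\le\rho_{k_w}(X)$, and Step 1 gives equality.

*Step 3: attainment of the minimum.* By Helly's theorem, a minimizing sequence has a subsequence whose retained loss functions converge pointwise to $R_f$ for some $f\in\mathcal C^3$. If $Z_n\to Z$ almost surely, then $\mathbb P(Z>t)\le\liminf_n\mathbb P(Z_n>t)$. Distortions are increasing and lower semicontinuous, so Fatou's lemma in (2.1) gives $J(f)\le V_3(X)$.

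*Step 4: all measurable treaties.* Suppose that $S$ is continuous on $(0,\infty)$. Let $X=R+Y$ for any random variables $R,Y\ge0$. For $t\ge0$, we have $\mathbb P(R>t)\in[0,S(0)]\subset\mathcal S$. For a maximizer $k$, Lemma 2.1 then gives
$$V_3(X)=\rho_k(X)\le\rho_k(R)+\rho_{k^\#}(Y)\le\rho_g(R)+\rho_h(Y).\qquad\square$$

**Remark 3.1.** Suppose that a maximizer satisfies $k<g$ on $\mathcal S\cap(a,b)$. By (3.1) and (3.8), every optimal treaty in $\mathcal C^3$ retains a constant amount $d$ on $\{a<U<b\}$ and cedes $X-d$ there. Each such interval therefore carries a stop-loss piece with its own deductible.

Write $(g\square h)(s)=\min_{0\le p\le s}\{g(p)+h(s-p)\}$. This is a distortion, by Lemma 3.2 with $\mathcal S=[0,1]$.

**Corollary 3.1.** *Let $h$ be concave, and let $X$ have a continuous distribution function with $\rho_h(X)<\infty$. Then*
$$V_4(X)=\rho_{g\square h}(X)\iff(g\square h)^\#\le h,$$
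$$V_4(X)=V_2(X)\iff m^\#\le h.$$
*In particular, each equality holds either for all such losses or for none.*

**Proof.** Here $\mathcal S=[0,1]$. Every $k\in\mathcal K_X$ satisfies $k(s)\le g(p)+h(s-p)$ for $p\le s$, so $k\le g\square h\le m$.

Let $K$ be either $g\square h$ or $m$. If $K^\#\le h$, then $K$ is the greatest member of $\mathcal K_X$, and $V_4(X)=\rho_K(X)$.

Conversely, suppose that $V_4(X)=\rho_K(X)$, and let $k$ be a maximizer. Then $\int_0^\infty(K-k)(S(t))\,dt=0$. If $K>k$ at some point, left-continuity gives $K>k$ on an open subinterval of $(0,1)$. Its preimage under the continuous function $S$ has positive measure, which is a contradiction. Hence $K=k$ and $K^\#\le h$. $\square$

### 3.3. An explicit treaty

Define
$$\kappa(s)=\min_{p\in\mathcal S}\{g(p)+h((s-p)_+)\},$$
let $p^*(s)$ be the smallest minimizer, and put
$$f^*(x)=x-|\{t\ge0:p^*(S(t))>S(x)\}|.\tag{3.9}$$
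By Lemmas 3.1 and 3.2, $f^*\in\mathcal C^3$. If $S$ is continuous on $(0,\infty)$, then $\rho_\kappa(X)=\rho_{g\square h}(X)$.

**Theorem 3.2.** *Let $g$ be any distortion, let $h$ be concave, and let $\rho_h(X)<\infty$.*

*(a) We have*
$$V_3(X)\le J(f^*)\le\rho_\kappa(X)\le\tfrac32V_3(X).$$

*(b) No constant smaller than $3/2$ bounds $J(f^*)/V_3(X)$, or $\rho_\kappa(X)/V_3(X)$, for all such $g$, $h$ and $X$.*

*(c) If $\kappa^\#\le h$, then $f^*$ is optimal over $\mathcal C^3$ and $V_3(X)=\rho_\kappa(X)$. This holds for every $g$ when $h(p)=c\min(p,\beta)$ with $c>0$ and $0<\beta\le1$.*

**Proof.** (a) Let $\pi=p^*\circ S$. By (3.1) and (3.5),
$$\rho_h(f^*(X))\le\int_0^\infty h(S(t)-\pi(t))\,dt.$$
Adding $\rho_g(R_{f^*}(X))=\int_0^\infty g(\pi(t))\,dt$ gives $J(f^*)\le\rho_\kappa(X)$.

For the last inequality, take a comb with $n$ intervals and write
$$z_i=\kappa(a_i),\qquad x_i=\kappa(b_i),\qquad Z=\sum_iz_i,\qquad H=h(L).$$
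By (3.6), $x_i\le z_i+H$ for all $i$, and $x_i\le z_{i+1}$ for $i<n$. If $n\ge2$, then
$$\sum_ix_i\le\sum_{i=2}^{n-1}z_i+x_{n-1}+z_n+H\le Z+H+x_{n-1}$$
and
$$2x_{n-1}\le z_n+z_{n-1}+H\le Z+H.$$
Thus $\sum_ix_i\le\frac32(Z+H)$, which is also clear when $n=1$.

Apply Proposition 3.1 with $k=\frac23\kappa$ and with $\kappa$ in place of $g$. For every $f\in\mathcal C^3$, it gives
$$\tfrac23\rho_\kappa(X)\le\rho_\kappa(R_f(X))+\rho_h(f(X))\le J(f),$$
where the last step uses $\kappa\le g$ on $\mathcal S$.

(b) For $0<\varepsilon<1/4$, take
$$g(p)=\tfrac12\mathbb I(p>\tfrac14)+\tfrac12\mathbb I(p>\tfrac12),\qquad h(p)=\tfrac12\min(p/\varepsilon,1)+4p.$$
Let $X$ be the loss (3.3) for the comb $[\frac14,\frac14+\varepsilon)$, $[\frac12,\frac12+\varepsilon)$. By (3.4), $V_3(X)\le1+9\varepsilon$.

We have $h(\varepsilon)>\frac12$ and $h(\frac14)>1$. Hence $p^*(s)=s$ at $s=\frac14+\varepsilon$ and at $s=\frac12+\varepsilon$. The function $S$ takes each of these values on an interval of length one, so
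$$\rho_\kappa(X)\ge J(f^*)\ge g(\tfrac14+\varepsilon)+g(\tfrac12+\varepsilon)=\tfrac32.$$
Now let $\varepsilon\downarrow0$.

(c) If $\kappa^\#\le h$, then $\kappa\in\mathcal K_X$, and the claim follows from (a) and Theorem 3.1. For $h(p)=c\min(p,\beta)$, (3.6) shows that $\kappa$ is $c$-Lipschitz with $\kappa(1)\le c\beta$. Therefore $\kappa^\#\le h$. $\square$

**Remark 3.2.** Let $h(p)=(1+\theta)p$ and $g(p)=\mathbb I(p>\alpha)$, with $S$ continuous on $(0,\infty)$ and $0<\alpha<S(0)$. For $s\in\mathcal S$, we have $p^*(s)=\alpha$ if $\alpha<s\le\alpha+1/(1+\theta)$, and $p^*(s)=s$ otherwise. By (3.1), almost surely,
$$f^*(X)=(X-\gamma)_+\,\mathbb I(X\le VaR_\alpha(X)),\qquad\gamma=VaR_{\alpha+1/(1+\theta)}(X).$$
This is the truncated stop-loss treaty of Chi and Tan (2011, Theorem 3.3).

## 4. ROBUSTNESS WITH RESPECT TO THE ADMISSIBLE CLASS

We now drop the concavity of $h$ and the integrability of $X$. The condition to be studied is
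$$m^\#(p)\le\max\{g(p),h(p)\}\qquad\text{for all }p\in[0,1].\tag{4.1}$$
We first prove that it is necessary, and then that it is sufficient.

**Proposition 4.1.** *If $V_2(X)=V_4(X)$ for every bounded loss with a continuous distribution function, then (4.1) holds.*

**Proof.** Write $g_1=g$ and $g_2=h$. The value $V_4$ is unchanged when $g$ and $h$ are interchanged. By (2.4) and $V_4\le V_3$, Proposition 3.1 applies with $k=m$ in both orders. Thus every comb satisfies
$$\sum_im(b_i)\le\sum_ig_\tau(a_i)+g_{3-\tau}(L),\qquad\tau=1,2.\tag{4.2}$$

Fix $N$. Put $p_j=j/N$ for $0\le j\le N$, and $\sigma_j=m(p_{j+1})-m(p_j)$ for $j<N$. Give each index $j$ a type $\tau_j\in\{1,2\}$ such that $g_{\tau_j}(p_j)=m(p_j)$.

Let $B\subset\{l,\dots,N-1\}$ consist of indices of a single type $\tau$. Apply (4.2) to the comb formed by $[0,p_l)$, omitted if $l=0$, and the cells $[p_j,p_{j+1})$ with $j\in B$. This gives
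$$m(p_l)+\sum_{j\in B}\sigma_j\le g_{3-\tau}(p_{l+\operatorname{card}B}).\tag{4.3}$$
If $B=\{j\}$ and $\tau_j\ne\tau_{l+1}$, the right side equals $m(p_{l+1})$. Therefore
$$j\ge l\ \text{ and }\ \tau_j\ne\tau_{l+1}\quad\Longrightarrow\quad\sigma_j\le\sigma_l.\tag{4.4}$$

For $1\le n<N$, let $A$ index the $n$ largest increments $\sigma_j$, with ties resolved in favour of smaller indices. Let $l$ be the smallest index outside $A$, and set $B=A\setminus\{0,\dots,l-1\}$. Every $j\in B$ has $j>l$ and $\sigma_j>\sigma_l$. By (4.4), all members of $B$ have type $\tau_{l+1}$. So (4.3) applies and yields
$$\sum_{j\in A}\sigma_j\le(g\vee h)(n/N).$$
The same bound then holds for the sum of any $n$ of the increments.

Let $0<p'<p\le1$. For large $N$, a given comb of length at most $p'$ is covered by $n$ cells with $n/N<p$. Hence $m^\#(p')\le(g\vee h)(p)$. Since $g(0+)=h(0+)=0$, it follows that $m^\#(0+)=0$. Thus $m$ is absolutely continuous and $m^\#$ is continuous. Letting $p'\uparrow p$ proves (4.1). $\square$

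**Proposition 4.2.** *If (4.1) holds, then for all random variables $R,Y\ge0$,*
$$\rho_m(R+Y)\le\rho_g(R)+\rho_h(Y).$$

**Proof.** By (4.1), $m^\#(0+)=0$, so $m$ is absolutely continuous. Let $m_c$ and $\lambda(c)$ be as in (2.5), and set
$$E=\{c>0:g(\lambda(c))\le h(\lambda(c))\}.$$
Apply Lemma 2.1 to $m_c$ for $c\in E$. For $c\notin E$, apply it with $R$ and $Y$ interchanged. Integrating over $c$ gives
$$\rho_m(R+Y)\le\rho_{\tilde g}(R)+\rho_{\tilde h}(Y),$$
where
$$\tilde g=\int_Em_c\,dc+\int_{E^c}m_c^\#\,dc,\qquad\tilde h=\int_Em_c^\#\,dc+\int_{E^c}m_c\,dc.$$
It remains to show that $\tilde g\le g$ and $\tilde h\le h$.

Since $\tilde g\le m^\#$, we need only consider points $p$ with $g(p)<m^\#(p)$. At such a point, (4.1) gives $g(p)<h(p)$. Let $(s,t)$ be the component of the open set $\{m<m^\#\}\subset(0,1)$ that contains $p$.

The sets $\{g>m\}$ and $\{h>m\}$ are disjoint. They are relatively open, because $g$ and $h$ are lower semicontinuous and $m$ is continuous. By (4.1), they cover $(s,t)$. Connectedness implies that $g<h$ throughout $(s,t)$. Consequently
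$$\lambda(c)\notin(s,t)\qquad\text{for }c\notin E.$$

We have $m=m^\#$ at $s$ and at $t$. Since $m_c\le m_c^\#$, (2.5) shows that $m_c=m_c^\#$ at both points for almost every $c$. Take such a $c$ outside $E$. There are two cases.

(i) If $\lambda(c)\le s$, then $m_c(p)\ge m_c(s)=\lambda(c)=m_c^\#(p)$.

(ii) If $\lambda(c)\ge t$, then $m_c(t)=t$. So $m'>c$ almost everywhere on $(0,t)$, and $m_c(p)=p=m_c^\#(p)$.

In both cases $m_c(p)=m_c^\#(p)$. Hence $\tilde g(p)=m(p)\le g(p)$.

If instead $h(p)<m^\#(p)$, then $h<g$ on the component containing $p$. So $\lambda(c)$ avoids that component for $c\in E$, and the same argument gives $\tilde h(p)=m(p)\le h(p)$. $\square$

Together, these propositions give the main result of this section.

**Theorem 4.1.** *For arbitrary distortions $g$ and $h$, the following are equivalent.*

*(a) For every loss $X$, the treaty $f(x)=\int_0^x\mathbb I(h(S(t))<g(S(t)))\,dt$ is optimal over $\mathcal C^4$, so that $V_2(X)=V_3(X)=V_4(X)=\rho_{g\wedge h}(X)$.*

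*(b) $V_2(X)=V_4(X)$ for every bounded loss with a continuous distribution function.*

*(c) $(g\wedge h)^\#\le g\vee h$.*

**Proof.** Statement (a) contains (b), and (b) implies (c) by Proposition 4.1. Under (c), Proposition 4.2 gives $V_4(X)\ge\rho_m(X)$. By (2.3), the stated treaty attains this bound. $\square$

**Corollary 4.1.** *Every loss admits a stop-loss treaty $(x-d)_+$, $d\in[0,\infty]$, that is optimal over $\mathcal C^4$ if and only if (4.1) holds and*
$$\text{there are no }p_1<p_2\text{ with }g(p_1)<h(p_1)\text{ and }g(p_2)>h(p_2).\tag{4.5}$$
*For $h(p)=(1+\theta)p$, these two conditions together are equivalent to $m$ being $(1+\theta)$-Lipschitz.*

**Proof.** Assume (4.1) and (4.5). Let $I$ be the set of $p$ such that $h(p')<g(p')$ for some $p'\ge p$. Then $h\le g$ on $I$ and $g\le h$ off $I$. The set $\{t\ge0:S(t)\in I\}$ is a half-line or empty, and its indicator minimizes (2.3). The resulting stop-loss treaty is optimal over $\mathcal C^4$ by Theorem 4.1.

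Conversely, if a stop-loss treaty is always optimal, Theorem 4.1 gives (4.1). If (4.5) fails, take $X=\mathbb I(U<p_1)+\mathbb I(U<p_2)$. A minimizer of (2.3) must then equal $1$ almost everywhere on $(0,1)$ and $0$ almost everywhere on $(1,2)$. No stop-loss treaty has this form.

Now let $h(p)=(1+\theta)p$. If $m$ is $(1+\theta)$-Lipschitz, then $m^\#\le h$ and $h-m$ is increasing. These facts give (4.1) and (4.5). Conversely, under (4.1), Theorem 4.1 and Corollary 3.1 applied to a uniform loss give $m^\#\le h$. This is the Lipschitz property. $\square$

**Remark 4.1.** Under the expected value premium, $m$ is $(1+\theta)$-Lipschitz for CVaR, while for VaR it jumps at $\alpha$. This accounts for the contrast found by Chi and Tan (2011).

The earlier sufficient conditions also follow from (4.1). If $m$ is concave, then $m^\#=m$. If $m$ is convex, then $m^\#(p)=m(1)-m(1-p)$ is its dual. For $g=h$, (4.1) reduces to the classical fact that $\rho_g$ is subadditive exactly when $g$ is concave.

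**Remark 4.2.** Let $g$ and $h$ be the piecewise linear functions with the following values.

| $p$ | $0$ | $1/4$ | $1/2$ | $3/4$ | $1$ |
|---|---|---|---|---|---|
| $g$ | 0 | 0.3 | 0.7 | 0.9 | 1 |
| $h$ | 0 | 0.4 | 0.7 | 0.8 | 1 |
| $m$ | 0 | 0.3 | 0.7 | 0.8 | 1 |
| $m^\#$ | 0 | 0.4 | 0.7 | 0.9 | 1 |

None of $g$, $h$ and $m$ is concave or convex, yet $m^\#=g\vee h$. For every loss, the treaty $f(x)=x\wedge VaR_{1/2}(X)$ is therefore optimal among all measurable treaties.

**Remark 4.3.** Proposition 3.1 also gives the exact worst-case cost of requiring an increasing ceded loss. For arbitrary $g$ and $h$ and $1\le\Gamma<\infty$, take $k=m/\Gamma$. Then $V_2(X)\le\Gamma V_3(X)$ for every loss if and only if every comb satisfies
$$\sum_im(b_i)\le\Gamma\Big(\sum_ig(a_i)+h(L)\Big).$$

## 5. CONCLUDING REMARKS

For distortion risk measures and premiums, the single inequality $(g\wedge h)^\#\le g\vee h$ decides whether the usual monotonicity constraints are costless for every loss. For concave premium distortions we have also determined the optimal value when this inequality fails, and given an explicit treaty within the sharp factor $3/2$.

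The results have three limits. For a general concave premium, the exact optimizer is described by (3.7) and (3.8) rather than in closed form. For losses with atoms in $(0,\infty)$, Theorems 3.1 and 3.2 concern $\mathcal C^3$ and not $\mathcal C^4$. Finally, when $h$ is not concave and (4.1) fails, we show that the constraints are costly for some loss, but we do not determine the optimal value.
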